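\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\arccot}{arccot}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A sharp concavity property for the Fisher information of unimodal laws on the line and its dependence on the number of modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\small
\parbox{0.85\textwidth}{
\textbf{Abstract.} Let $X$ be a real random variable, $Z_t$ an independent Gaussian noise of variance $t$, and $I$ the Fisher information. We prove that $I(X+Z_t)^{-9/16}$ is concave in $t$ whenever $X$ is unimodal, and that the exponent $9/16$ cannot be increased. For laws on the line with at most $k$ modes, we show that the best exponent is positive, and is asymptotic to $1/k^2$ as $k\to\infty$. These results lie between Toscani's concavity of $1/I$ for log-concave densities and the log-convexity of $I$, proved by Ledoux, Nair and Wang for arbitrary laws on the line.
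}
\end{center}

\medskip

\section{Introduction}

For a real random variable $X$ with a smooth positive density $f$, the Fisher information is
\[
I(X)=I(f)=\int_\R \frac{f'(x)^2}{f(x)}\,dx .
\]
Let $Z_t=N(0,t)$ be independent of $X$, and denote its density by $\varphi_t$. Whatever the law of $X$, for $t>0$ the sum $X+Z_t$ has a positive analytic density $f_t$, which solves $\partial_tf_t=\frac12f_t''$ and has finite Fisher information. With the notation of \cite{Tos}, we set
\begin{equation}\label{JK}
J(X+Z_t)=-\frac{d}{dt}I(X+Z_t),\qquad K(X+Z_t)=\frac{d^2}{dt^2}I(X+Z_t),
\end{equation}
and we often omit the argument.

A theorem of Costa \cite{Cos,Vil} says that the entropy power of $X+Z_t$ is concave in $t$. Toscani \cite{Tos} found that $1/I(X+Z_t)$ is concave too, in any dimension, provided that $X$ is log-concave. Since
\begin{equation}\label{power}
\frac{d^2}{dt^2}I^{-\gamma}=\gamma\,I^{-\gamma-2}\left((1+\gamma)J^2-IK\right),
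\end{equation}
his result is the case $\gamma=1$ of the inequality
\begin{equation}\label{gam}
IK\ge(1+\gamma)J^2 .
\end{equation}

Without a hypothesis on $X$ much less is true. Cheng and Geng \cite{CG} observed numerically that $1/I$ is not concave for a mixture of two Gaussians. They conjectured that $I$ is always log-convex, which is \eqref{gam} with $\gamma=0$. On the line this was proved by Ledoux, Nair and Wang \cite{LNW}. Zou, Fan, Gao and Wang \cite{ZFGW} then showed that no $\gamma>0$ works for all densities on the line, and that log-convexity itself fails in every higher dimension. In the plane the infimum of $IK/J^2$ is now known to lie between $0.926$ and $0.942$ \cite{AH}. Derivatives of higher order, a subject which starts with McKean \cite{McK}, have also been studied for arbitrary laws and for log-concave ones \cite{CG,ZAG,Wan,GS}.

On the line we thus have the exponent $1$ for log-concave laws, and the exponent $0$ in general. The examples of \cite{ZFGW} which force the exponent $0$ are periodic perturbations of an almost flat density, and oscillate a great many times. This suggests the question which we answer here. \emph{Does a concavity property of Toscani's type survive if one only bounds the number of modes, and with which exponent?}

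We write $X\in\M_k$, and say that $X$ has at most $k$ modes, if $f_t$ has at most $k$ local maxima for every $t>0$. Equivalently, $f_t'$ changes sign at most $2k-1$ times. Convolution with $\varphi_t$ does not increase the number of sign changes of a bounded function \cite{Kar}. Hence $\M_k$ contains every $X$ whose density has a bounded continuous derivative with at most $2k-1$ sign changes. It also contains every $X$ which takes at most $k$ values \cite{Sil}. The class $\M_1$ is that of the unimodal laws in the usual sense, because unimodality is preserved by Gaussian convolution and by weak limits \cite{Ibr,DJ}. It is far larger than the log-concave class, and includes the Student, Pareto and log-normal laws, all stable laws, and all scale mixtures of centered Gaussians.

Define
\begin{equation}\label{gk}
\gamma_k=\inf\left\{\frac{I(X+Z_t)\,K(X+Z_t)}{J^2(X+Z_t)}-1\ :\ X\in\M_k,\ t>0\right\}.
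\end{equation}
By \eqref{power}, for $\gamma>0$ the function $I(X+Z_t)^{-\gamma}$ is concave for all $X\in\M_k$ exactly when $\gamma\le\gamma_k$. Our first result is that every unimodal law on the line satisfies
\begin{equation}\label{main}
IK>\frac{25}{16}\,J^2,
\end{equation}
and that this constant is the best possible. In other words,
\begin{equation}\label{g1}
\gamma_1=\frac9{16}.
\end{equation}
Our second result is that any bound on the number of modes gives a strict improvement of log-convexity, whose size we determine asymptotically:
\begin{equation}\label{asym}
0<\gamma_k\le\frac14\left(\frac1k+\frac1{k+1}\right)^2,\qquad \lim_{k\to\infty}k^2\gamma_k=1 .
\end{equation}
No moment or regularity assumption on $X$ is needed. To our knowledge, the effect of the number of modes on \eqref{gam} has not been considered before.

The proof in \cite{Tos} rests on a convolution inequality for $J$ established for log-concave densities. We start instead from the expression of $K$ as an integral of squares found in \cite{CG}. The usual integrations by parts involve polynomials in the derivatives of $\log f_t$. They are valid for all laws, and so cannot by themselves give a positive $\gamma$. For \eqref{main} we integrate by parts an algebraic function, which is singular at the local minima of $f_t$ but not at its maximum. It plays the role of a calibration, as in the classical field theory of the calculus of variations. For \eqref{asym} we count the modes by means of a Pr\"ufer angle \cite{Pru}.

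Section \ref{sec2} collects the basic identities and proves \eqref{main}. Section \ref{sec3} gives the examples which yield \eqref{g1} and the upper bound in \eqref{asym}. The lower bound is proved in Section \ref{sec4}, and some consequences are drawn in Section \ref{sec5}.

\section{The concavity property}\label{sec2}

Let $X$ be arbitrary for the moment. Fix $t>0$, write $f=f_t$ and $u=f'/f$, and for a function $\Phi$ of $x$ put
\[
E[\Phi]=\int_\R\Phi f\,dx,\qquad D\Phi=\frac{(f\Phi)'}{f}=\Phi'+u\Phi .
\]
The ratio $f^{(j)}(x)/f(x)$ is the conditional expectation of $(\varphi_t^{(j)}/\varphi_t)(Z_t)$ given $X+Z_t=x$. By Jensen's inequality all its moments with respect to $f$ are bounded, locally uniformly in $t$. Consequently, if $\Phi$ is a polynomial in $u$ and its derivatives, then $f\Phi$ and its derivatives in $x$ and $t$ are integrable, with locally uniform bounds. In particular $E[\Phi]$ may be differentiated in $t$ under the integral sign, and
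\begin{equation}\label{parts}
\lim_{|x|\to\infty}f\Phi=0,\qquad E[D\Phi]=0 .
\end{equation}
From $\partial_tu=\frac12u''+uu'$ one obtains the standard formulas (see, for instance, \cite[Lemma 4]{ZFGW})
\[
I=E[u^2],\qquad J=E[(u')^2],\qquad K=E[(u'')^2-2(u')^3].
\]

It is convenient to use the variables $p$ and $q$ defined by
\begin{equation}\label{pq}
u'=p-\frac23u^2,\qquad p'=q-\frac23up .
\end{equation}
If $g=f^{2/3}$, then $u$, $p$, $q$ are $\frac32$ times $g'/g$, $g''/g$, $g'''/g$. We also set
\[
T=q-\frac19u^3=u''+2uu'+\frac13u^3 .
\]
Expanding both sides, one checks that
\begin{align*}
p^2-(u')^2&=D\left(\tfrac49u^3\right),\\
uT+p^2&=D\left(uu'+\tfrac79u^3\right),\\
T^2+\tfrac1{45}u^6-(u'')^2+2(u')^3&=D\left(2u(u')^2+\tfrac23u^3u'+\tfrac2{15}u^5\right).
\end{align*}
Therefore
\begin{equation}\label{IJK}
I=E[u^2],\qquad J=E[p^2]=-E[uT],\qquad K=E\left[T^2+\tfrac1{45}u^6\right].
\end{equation}
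The last formula is the one of Cheng and Geng \cite[Theorem 1]{CG}. For every real $\lambda$ it follows that
\begin{equation}\label{square}
K-2\lambda J+\lambda^2I=E\left[(T+\lambda u)^2+\tfrac1{45}u^6\right].
\end{equation}
The nonnegativity of this polynomial in $\lambda$ is the log-convexity theorem of \cite{LNW}.

Suppose now that $f$ has a single local maximum, at the point $m$. We claim that
\begin{equation}\label{lin}
K-5J+4I>0 .
\end{equation}
By \eqref{square} with $\lambda=2$, the left-hand side equals $E[\Lambda]$, where
\[
\Lambda=(T+2u)^2-p^2+\tfrac1{45}u^6 .
\]
A reflection of the line changes the signs of $u$ and $T$ and preserves $p$, hence it preserves $\Lambda$. It is thus enough to prove that
\begin{equation}\label{half}
\int_{-\infty}^m\Lambda f\,dx>0 .
\end{equation}

On the half-plane $u>0$, $p\in\R$, consider the functions
\begin{equation}\label{W}
R=\sqrt{p^2+3u^2},\qquad z=\frac{R+p}{3u},\qquad W=\frac{2\,(R^3+p^3)}{9u}.
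\end{equation}
Computations are easiest in terms of the positive quantities $a=(R+p)/3$ and $b=R-p$, for which
\begin{equation}\label{ab}
\begin{gathered}
u^2=ab,\qquad p=\frac{3a-b}2,\qquad R=\frac{3a+b}2,\\
zu=a,\qquad z^2=\frac ab,\qquad uW=\frac32a^3+\frac12ab^2 .
\end{gathered}
\end{equation}
In particular $W>0$. Its partial derivatives are
\[
W_p=2zp,\qquad W_u=2R-\frac Wu=3a+\frac b2-\frac{3a^2}{2b}=4zu-(1+z^2)p .
\]
Since $W$ is homogeneous of degree two, $uW_u+pW_p=2W$. We evaluate $W$ at $(u(x),p(x))$, at points where $u(x)>0$. By \eqref{pq},
\[
DW=pW_u+qW_p-\frac13uW=2zp\,(q+2u)-(1+z^2)p^2-\frac13uW .
\]
Substituting $q=T+u^3/9$ and completing the square, we reach the identity
\begin{equation}\label{cal}
\Lambda=DW+(T+2u-zp)^2+Q,\qquad Q=\frac13uW-\frac29zpu^3+\frac1{45}u^6 .
\end{equation}
By \eqref{ab},
\[
Q=a^3\left(\frac12-\frac b3+\frac{b^3}{45}\right)+\frac19a^2b^2+\frac16ab^2 .
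\]
On $b>0$ the cubic in parentheses is smallest at $b=\sqrt5$, where its value is
\[
\frac12-\frac{2\sqrt5}{9}=\frac{\sqrt{81}-\sqrt{80}}{18}>0 .
\]
Hence $Q>0$.

It remains to deal with the boundary terms. On $(-\infty,m)$ the analytic function $u$ is nonnegative and has isolated zeros. Let $(\alpha,\beta)$ be a connected component of $\{x<m:u(x)>0\}$. For $\alpha<x<y<\beta$, identity \eqref{cal} and the inequality $W(y)>0$ give
\begin{equation}\label{comp}
\int_x^y\Lambda f\ \ge\ \int_x^yQf-(fW)(x).
\end{equation}
The function $\psi=(fu^2)^{1/3}$ has derivative $\psi'=\frac23(f/u)^{1/3}(p-u^2/6)$. Thus, with numerical constants $C$ and $C'$,
\begin{equation}\label{bdry}
fW\le Cf\left(\frac{|p|^3}u+u^2\right)\le C'\left(|\psi'|^3+fu^5+fu^2\right).
\end{equation}
If $\alpha$ is finite, then $u$ does not change sign at $\alpha$, so that it vanishes there to an order $n\ge2$. In this case $\psi'=O((x-\alpha)^{2n/3-1})$, and the right-hand side of \eqref{bdry} tends to zero as $x\to\alpha$. This is the step which would fail at a local minimum of $f$. If $\alpha=-\infty$, then $\psi$, $fu^5$ and $fu^2$ tend to zero at $-\infty$ by \eqref{parts}, and the mean value theorem provides a sequence $x_j\to-\infty$ with $\psi'(x_j)\to0$.

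In both cases $fW\to0$ along a sequence tending to $\alpha$. As $\Lambda f$ is integrable, \eqref{comp} yields
\[
\int_\alpha^\beta\Lambda f\ge\int_\alpha^\beta Qf>0 .
\]
Summing over the components we get \eqref{half}, and with it \eqref{lin}.

Finally, for $c>0$ the variable $c(X+Z_t)$ has the law of $cX+Z_{c^2t}$. This dilation preserves the number of modes, and multiplies $I$, $J$, $K$ by $c^{-2}$, $c^{-4}$, $c^{-6}$. So \eqref{lin} implies
\[
K-5c^2J+4c^4I>0\qquad\text{for all }c>0,
\]
and the choice $c^2=5J/(8I)$ gives \eqref{main}. In view of \eqref{power}, we have established the following result.

\begin{thm}\label{uni}
Let $X$ be a real random variable with a unimodal law, independent of $Z_t$. Then $IK>\frac{25}{16}J^2$ at $X+Z_t$ for every $t>0$, that is,
\[
\frac{d^2}{dt^2}\,I(X+Z_t)^{-9/16}<0 .
\]
\end{thm}

\section{Optimality of the exponent}\label{sec3}

As in \cite{ZFGW}, we perturb a density which is almost flat. Here the perturbation has to be localized, and its shape matters. Given $k\ge1$, let
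\begin{equation}\label{v}
v(x)=(k+1)\sin kx-k\sin (k+1)x,\qquad 0\le x\le2\pi,
\end{equation}
and $v=0$ elsewhere. The functions $v$, $v'$, $v''$ vanish at $0$ and $2\pi$, and $v$ has integral zero. Hence $h(x)=\int_0^xv$ is of class $C^3$ and is supported in $[0,2\pi]$. The derivative
\[
v'(x)=2k(k+1)\,\sin\frac{(2k+1)x}2\,\sin\frac x2
\]
has $2k$ zeros in $(0,2\pi)$. By Rolle's theorem $v$ has at most $2k-1$ zeros there. Moreover $v$ is positive just to the right of $0$, and negative just to the left of $2\pi$. By orthogonality, with $S=k^2+(k+1)^2$,
\begin{equation}\label{norms}
\begin{gathered}
\int v^2=\pi S,\qquad \int (v')^2=2\pi k^2(k+1)^2,\\
\int (v'')^2=\pi k^2(k+1)^2S .
\end{gathered}
\end{equation}

Fix a smooth, positive, even function $w$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $e^{-|x|}$ for large $|x|$. For small $\varepsilon>0$ the function
\[
g_\varepsilon(x)=w(\varepsilon^3x)+\varepsilon h(x)
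\]
is positive and integrable. Its derivative is nonnegative on $(-\infty,0]$, equal to $\varepsilon v$ on $[0,2\pi]$, and nonpositive on $[2\pi,\infty)$, so it changes sign at most $2k-1$ times. A random variable with density proportional to $g_\varepsilon$ therefore belongs to $\M_k$.

Define $I(g_\varepsilon)$, $J(g_\varepsilon)$, $K(g_\varepsilon)$ as the integrals of $u^2f$, $p^2f$ and $(T^2+u^6/45)f$ with $f=g_\varepsilon$. They are homogeneous of degree one in $f$, so normalization does not affect $IK/J^2$. For fixed $\varepsilon$ we have $|g_\varepsilon^{(j)}|\le Cg_\varepsilon$ for $j\le3$, and these bounds pass to $g_\varepsilon*\varphi_t$. The three integrands for $g_\varepsilon*\varphi_t$ are then bounded by a constant times $g_\varepsilon*\varphi_t$, which converges in $L^1$ as $t\to0$. They also converge pointwise, and so their integrals converge. It follows that
\begin{equation}\label{up1}
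1+\gamma_k\le\frac{I(g_\varepsilon)K(g_\varepsilon)}{J^2(g_\varepsilon)} .
\end{equation}

Now let $\varepsilon\to0$. By scaling, the complement of $[0,2\pi]$ contributes $O(\varepsilon^3)$ to each integral. On $[0,2\pi]$ we have, uniformly, $g_\varepsilon=1+O(\varepsilon)$ and
\[
u=\varepsilon v+O(\varepsilon^2),\qquad p=\varepsilon v'+O(\varepsilon^2),\qquad T=\varepsilon v''+O(\varepsilon^2).
\]
By \eqref{norms}, the right-hand side of \eqref{up1} tends to
\[
\frac{\int v^2\int (v'')^2}{\left(\int (v')^2\right)^2}=\frac{S^2}{4k^2(k+1)^2}=1+\frac{(2k+1)^2}{4k^2(k+1)^2}.
\]
For $k=1$ this equals $25/16$. Together with Theorem \ref{uni}, we obtain

\begin{thm}\label{opt}
For every $k\ge1$,
\[
\gamma_k\le\frac14\left(\frac1k+\frac1{k+1}\right)^2,
\]
and equality holds for $k=1$. In particular, for each $\gamma>9/16$ there is a unimodal real random variable $X$ for which $I(X+Z_t)^{-\gamma}$ is not concave in $t$.
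\end{thm}

The example explains the choice \eqref{W}. For $k=1$ and $0<x<\pi$, along the curve $(u,p)=(v,v')$ one finds $z=\cot(x/2)$ and $v''+2v=zv'$. Thus the square in \eqref{cal} vanishes to leading order on the multiples of $v$.

\section{Laws with several modes}\label{sec4}

We turn to the lower bound for $\gamma_k$. Fix $0<\lambda<1$. In this section the constants $C$, and those implied by $O(\cdot)$, may depend on $\lambda$, but not on $k$, $X$ or $t$.

Let $X\in\M_k$ and $t>0$. After a dilation we may suppose that $I=J$. We use the notation of Section \ref{sec2}, and put
\[
\av{\Phi}=\frac{E[\Phi]}I,\qquad r=\sqrt{u^2+p^2},\qquad \tau=T+u,\qquad \eta=q+u=\tau+\frac19u^3 .
\]
By \eqref{IJK} and \eqref{square},
\begin{equation}\label{delta}
\av{u^2}=\av{p^2}=1,\qquad \delta:=\frac{IK}{J^2}-1=\av{\tau^2}+\frac1{45}\av{u^6}.
\end{equation}
We shall prove that
\begin{equation}\label{goal}
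k^2\delta\ge\lambda^2-Ck^{-1/4}.
\end{equation}
There is nothing to prove if $\delta>k^{-2}$, so we assume $\delta\le k^{-2}$.

The idea is the following. When $\delta$ is small, the point $(u,p)$ turns around the origin as $x$ increases, while the quantity $fr^2$ varies slowly. But this quantity vanishes at both ends of the line, and at most $k$ turns are available. The cost of its rise and fall is given by an inequality of Wirtinger type. The main difficulty is that $D(r^2)$ contains cubic terms which are too large to be neglected. We remove them by correcting $r^2$, in the manner of a normal form.

\medskip\noindent\emph{Smallness of the higher moments.}
From \eqref{delta} and the Cauchy--Schwarz inequality,
\begin{equation}\label{small}
\av{\tau^2}+\av{\eta^2}+\av{u^6}=O(k^{-2}),\qquad \av{u^4}=O(k^{-1}),\qquad \av{|u|^5}=O(k^{-3/2}).
\end{equation}
To obtain a bound for $p$, let $\chi(p)=p^3/(1+p^4)$. By \eqref{pq},
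\[
D(u\chi(p))=p\chi+u^2\left(\tfrac13\chi-\tfrac23p\chi'-\chi'\right)+u\eta\chi' .
\]
The left-hand side has mean zero, since $fu\chi(p)$ and its derivative are integrable. The expression in parentheses is $O(|p|)$, and $\chi'$ is bounded. Since $\min(p^4,1)\le2p\chi$, we get
\[
\av{\min(p^4,1)}\le C\av{u^2|p|+|u\eta|}=O(k^{-1/2}).
\]
Consequently
\begin{equation}\label{rho}
\rho:=u^2+|u|^3+\min(p^2,1)\qquad\text{satisfies}\qquad\av{\rho^2}=O(k^{-1/2}).
\end{equation}

\medskip\noindent\emph{Correction of $r^2$.}
We construct a fixed smooth function $F$ of $(u,p)$ such that, everywhere,
\begin{equation}\label{F}
|F-r^2|\le Cr\rho,\qquad |DF-2p\tau|\le C\left(\rho|\tau|+|u|^5\right).
\end{equation}
Write $U=u^2$. For a function $F$ of $(U,p)$, equations \eqref{pq} and $q=\tau-u+u^3/9$ give
\begin{equation}\label{DF}
DF=F_p\,\tau+u\,\A F,\qquad \A F=\left(2p-\tfrac43U\right)F_U-\left(1+\tfrac23p-\tfrac19U\right)F_p+F .
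\end{equation}
A direct computation shows that
\begin{equation}\label{F0}
F_0=p^2+U+\tfrac16pU-\tfrac1{72}U^2\qquad\text{satisfies}\qquad \A F_0=-\tfrac12U+\tfrac1{24}U^2 .
\end{equation}
To cancel the term $-\frac12U$, choose a smooth compactly supported function $G_0(p)$ equal to $-p^3/3$ near $0$, and define $G_1(p)$, $G_2(p)$ by
\begin{align*}
2p\,G_1&=\left(1+\tfrac23p\right)G_0'-G_0,\\
4p\,G_2&=\tfrac12+\tfrac13G_1+\left(1+\tfrac23p\right)G_1'-\tfrac19G_0' .
\end{align*}
Near $0$ we have $G_1=-p/2-p^2/6$, so $G_1$ is smooth and compactly supported. The right-hand side of the second equation vanishes at $p=0$. Hence $G_2$ is smooth, and it equals $1/(8p)$ for large $|p|$. By these definitions,
\begin{equation}\label{G01}
\A(G_0+G_1U)=\left(\tfrac12-4pG_2\right)U+\tfrac19G_1'U^2 .
\end{equation}
Let $\zeta(U)$ be smooth, compactly supported, and equal to $U^2$ near $0$. The functions $G_2$, $pG_2$, $G_2'$, $pG_2'$ are bounded, while $\zeta$, $U\zeta$, $U\zeta'$ and $\zeta'-2U$ are $O(U^2)$ on $[0,\infty)$. Thus, uniformly in $p$,
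\begin{equation}\label{G2}
\A(G_2\zeta)=4pG_2U+O(U^2).
\end{equation}
We take
\[
F=F_0+G_0+G_1U+G_2\zeta .
\]
Adding \eqref{F0}, \eqref{G01} and \eqref{G2} gives $|\A F|\le Cu^4$. Furthermore
\[
|F_p-2p|=\left|\tfrac16U+G_0'+G_1'U+G_2'\zeta\right|\le C\rho .
\]
By \eqref{DF}, the second inequality in \eqref{F} follows. The first one follows from $|G_0|\le C|p|\min(p^2,1)$, $|G_1|\le C|p|$ and $|G_2\zeta|\le Cu^4$.

\medskip\noindent\emph{Counting the turns.}
Let $n(x)\le2k-1$ be the number of sign changes of $u$ to the left of $x$. Where $u\ne0$, define
\[
\theta=\pi n+\arccot\frac pu\in(0,2k\pi),
\]
with $\arccot$ taking values in $(0,\pi)$. By \eqref{pq},
\begin{equation}\label{theta}
\theta'=\frac{p^2-uq}{r^2}=1-\frac{u\eta}{r^2},\qquad r|\theta'|\le r+|\eta| .
\end{equation}
The zeros of $u$ are isolated. At a simple zero, $p/u$ passes from $-\infty$ to $+\infty$ and $n$ increases by one, so $\theta$ extends continuously. At a multiple zero $\theta$ may jump, but there $u=p=0$.

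Now set
\[
\kappa=\frac{\lambda}{2k},\qquad \xi=-\kappa\tan\big(\kappa(\theta-k\pi)\big),\qquad \omega=\kappa^2+\xi^2 .
\]
The bound on the number of modes ensures that the argument of the tangent stays in $[-\lambda\pi/2,\lambda\pi/2]$. Hence
\begin{equation}\label{xi}
|\xi|\le Ck^{-1},\qquad \omega\le Ck^{-2},\qquad \xi'=-\omega\theta',\qquad \omega'=-2\xi\omega\theta' .
\end{equation}
Since $F$ and $up$ vanish when $u=p=0$, the functions $f\xi F$ and $f\omega up$ extend continuously to the whole line. They are smooth outside a discrete set. By \eqref{F} and \eqref{theta}, these functions and their derivatives are bounded by $f$ times a polynomial in $|u|,|p|,|q|$, and so are integrable. Therefore
\[
\av{D(\xi F)}=0,\qquad \av{D(\omega up)}=0 .
\]

The first of these identities reads $\av{\omega\theta'F}=\av{\xi DF}$. Using \eqref{small}, \eqref{rho}, \eqref{F}, \eqref{theta} and \eqref{xi}, we have
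\begin{align*}
\left|\av{\omega\theta'F}-\av{\omega r^2}\right|&\le Ck^{-2}\av{|u\eta|+\rho\,(r+|\eta|)}=O(k^{-9/4}),\\
\left|\av{\xi DF}-2\av{\xi p\tau}\right|&\le Ck^{-1}\av{\rho|\tau|+|u|^5}=O(k^{-9/4}).
\end{align*}
Thus
\begin{equation}\label{one}
\av{\omega(p^2+u^2)}=2\av{\xi p\tau}+O(k^{-9/4}).
\end{equation}
In the second identity we insert $D(up)=p^2-u^2+u\eta-\frac13u^2p$, and find
\begin{equation}\label{two}
\left|\av{\omega(p^2-u^2)}\right|\le Ck^{-2}\av{|u\eta|+u^2|p|}+Ck^{-3}\av{r(r+|\eta|)}=O(k^{-5/2}).
\end{equation}
Combining \eqref{one} and \eqref{two}, and recalling that $\av{p^2}=1$, we obtain
\[
\kappa^2+\av{\xi^2p^2}=\av{\xi p\tau}+O(k^{-9/4})\le\av{\xi^2p^2}+\frac14\av{\tau^2}+O(k^{-9/4}).
\]
Hence $\delta\ge\av{\tau^2}\ge4\kappa^2-Ck^{-9/4}$, which is \eqref{goal}.

Taking the infimum over $X$ and $t$ shows that $\liminf_k k^2\gamma_k\ge\lambda^2$ for every $\lambda<1$. In particular $\gamma_k>0$ for large $k$. Since the classes $\M_k$ increase with $k$, the sequence $\gamma_k$ is nonincreasing, and so all its terms are positive. With the upper bound of Theorem \ref{opt}, this proves

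\begin{thm}\label{modes}
For every $k\ge1$ there is a largest number $\gamma_k>0$ such that $I(X+Z_t)^{-\gamma_k}$ is concave in $t>0$ for all real random variables $X\in\M_k$. Moreover,
\[
\lim_{k\to\infty}k^2\gamma_k=1 .
\]
\end{thm}

\section{Related inequalities}\label{sec5}

Theorem \ref{uni} can be written in the form in which Costa stated his inequality. Since $I(X+Z_s)\le I(X)$ for all $s>0$, every unimodal $X$ satisfies
\[
I(X+Z_t)^{-9/16}\ge(1-t)\,I(X)^{-9/16}+t\,I(X+Z_1)^{-9/16},\qquad 0\le t\le1,
\]
where the first term on the right is zero if $I(X)$ is infinite.

The Blachman--Stam inequality \cite{Bla,Sta} says that Fisher information must decrease at a certain rate under the addition of noise. Our results bound this rate from the other side. If $\phi$ is positive and concave on $(0,\infty)$, then $\phi(t)/t$ is nonincreasing. Hence, for $X\in\M_k$ and $0<s<t$,
\begin{equation}\label{doub}
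I(X+Z_t)\ge\left(\frac st\right)^{1/\gamma_k}I(X+Z_s).
\end{equation}
For a unimodal law, doubling the variance of the noise divides the Fisher information by at most $2^{16/9}$. We do not claim that the exponent in \eqref{doub} is optimal.

The concavity property extends to product laws with no loss in the exponent. Suppose that a random vector in $\R^n$ has, in some orthonormal basis, independent coordinates belonging to $\M_k$, and add the noise $N(0,tI_n)$. Then $I$, $J$, $K$ are the sums of the corresponding quantities $I_i$, $J_i$, $K_i$ of the coordinates, and
\[
\sqrt{1+\gamma_k}\,\sum_iJ_i\le\sum_i\sqrt{I_iK_i}\le\sqrt{IK}.
\]
So $I^{-\gamma_k}$ is concave for such vectors, whatever the dimension.

Finally, in \cite{Tos} the bound $IK\ge2J^2$ was used to show that, for log-concave densities, the entropy power $N=N(X+Z_t)$ has a nonnegative third derivative. On the line that derivative equals $N(K-3IJ+I^3)$. If $X$ is unimodal and $P=J/I^2$, Theorem \ref{uni} gives
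\[
\frac{d^3}{dt^3}N(X+Z_t)>NI^3\left(\frac{25}{16}P^2-3P+1\right).
\]
The third derivative is therefore positive at every time at which $P\ge(24+4\sqrt{11})/25\approx1.49$. Log-convexity alone would require $P\ge(3+\sqrt5)/2\approx2.62$.

\section{Conclusions}

On the line, a bound on the number of modes is enough to make a negative power of the Fisher information concave along the heat flow. The exponent, which is $1$ for log-concave laws by \cite{Tos}, is exactly $9/16$ for unimodal laws, and decays like $1/k^2$ for laws with at most $k$ modes. The log-convexity theorem of \cite{LNW} corresponds to the limit of infinitely many modes. We have not determined $\gamma_k$ for any fixed $k\ge2$, and for such $k$ our argument proves positivity without giving a numerical lower bound. It would also be interesting to know the best exponent for radially nonincreasing densities in $\R^n$, a class which the heat flow preserves.

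\end{document}
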